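# Beating the half-gcd for matrices that satisfy a small differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrices of fixed size and degree $N$, half-gcd methods compute minimal kernel bases, minimal approximant bases and row reduced forms in $O(\mathsf M(N)\log N)$ field operations, where $\mathsf M(N)$ is the cost of polynomial multiplication. We show that in characteristic zero $O(N)$ operations suffice, provided the input $G$ comes with an equation $qG'=AG+GC$ of bounded degree. No genericity or normality is assumed, and the singularities of the equation are arbitrary. Applications include a reduced form of the $N$th power of a fixed polynomial matrix, and Hermite–Padé approximants of solution vectors of a fixed differential system. Over $\mathbb F_p$ with $p>N$, we also evaluate near-diagonal $N\times N$ Hermite–Padé determinants, at an ordinary point of a system of bounded size and degree, in time $N^{1-\varepsilon}(\log p)^{O(1)}$.

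## 1 Introduction

A *Hermite–Padé approximant* of order $N$ for power series $f_1,\dots,f_r$ is a row of polynomials $u$ such that $u_1f_1+\dots+u_rf_r=O(x^N)$. For the pair $(1,e^x)$, the approximants of least degree have explicit hypergeometric coefficients, and can be written down in $O(N)$ operations. For $(1,e^{x+x^2})$ one normally turns to general algorithms. Raising the order one unit at a time costs $O(N^2)$. Divide and conquer, as in the half-gcd algorithm, costs $O(\mathsf M(N)\log N)$. The same bound applies to kernels and to row reduction of polynomial matrices of fixed size.

In such examples the input is cheaper to produce than to process, because its coefficients obey a short recurrence. Bostan, Neiger and Yurkevich [BNY23] showed that even the power $M(x)^N$ of a fixed polynomial matrix can be computed in $O(N)$ operations: its entries satisfy differential equations whose size does not depend on $N$. A power is built from sums and products, whereas the coefficients of an approximant or of a reduced form are quotients of determinants of size about $N$. This leads to the following question.

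> *Does a small differential equation also make Euclidean computations linear?*

*Main results.* Let $G$ be an $m\times n$ matrix of polynomials or power series over a field $\mathbb K$. An *equation of degree $d$* for $G$ is an identity
$$qG'=AG+GC, \tag{1}$$
where $q\in\mathbb K[x]\setminus\{0\}$, $A\in\mathbb K[x]^{m\times m}$ and $C\in\mathbb K[x]^{n\times n}$ have degree at most $d$. Their coefficients may depend on $N$. Write
$$\mathsf h(d)=\mathsf M(d)\log(2d)/d$$
for the cost per coefficient of the half-gcd in degree $d$.

**Theorem 1.1.** *Let $\mathbb K$ have characteristic zero, and let $N,d\ge1$. Suppose $G$ has at most $r$ rows and columns and is given with an equation (1) of degree $d$. Each problem below can be solved deterministically in*
$$r^{O(1)}\,(N+d)\,\mathsf h(d)$$
*operations in $\mathbb K$. For fixed $r$ and $d$, this is $O(N)$.*

- **KerBasis.** *For $G$ polynomial of degree at most $N$, compute a reduced basis of $\{u\in\mathbb K[x]^{1\times m}:uG=0\}$.*
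- **AppBasis.** *For $G$ a power series matrix given modulo $x^N$, compute a reduced basis of $\{u\in\mathbb K[x]^{1\times m}:uG\equiv0\bmod x^N\}$. More generally, compute an $s$-reduced basis, for a shift $s\in\{0,\dots,N\}^m$ such that $|s_i-s_j|\le d$ whenever $A_{ij}\neq0$.*
- **RowBasis.** *For $G$ polynomial of degree at most $N$, compute a unimodular $U$ and the product $UG$, such that the nonzero rows of $UG$ form a reduced matrix.*

Every polynomial matrix of degree $N$ has an equation of degree $2rN$ (Remark 4.2). So, for fixed $r$, the theorem interpolates between linear time and the classical bound. The logarithmic factors depend on the degree of the equation rather than on the degree of the matrix.

**Corollary 1.2.** *In characteristic zero, the following can be computed in $O(N)$ operations.*

1. *A row reduced form of $M(x)^N$, with its unimodular multiplier, for $M$ of bounded size and degree.*
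2. *A reduced basis of the syzygies of $f_1^{n_1},\dots,f_r^{n_r}$, for bounded $r$, nonzero polynomials $f_i$ of bounded degree, and $n_i\le N$.*
3. *A reduced basis of the approximants of order $N$ for $(1,f,f',\dots,f^{(\ell-1)})$, where $f$ is a fixed D-finite series of order $\ell$, or for $(1,f,\dots,f^{\ell-1})$, where $f$ is a fixed algebraic series of degree $\ell$. These vectors are given modulo $x^N$.*
4. *A reduced $\mathbb K[x]$-basis of the ideal $(\alpha_1^N,\dots,\alpha_k^N)$ in $\mathbb K[x,y]/(\chi)$, for a fixed irreducible $\chi$ monic in $y$ and fixed nonzero $\alpha_i$.*

On a smooth affine curve, the last ideal is the $N$th power of $(\alpha_1,\dots,\alpha_k)$. Reducing ideal bases is the central step in Hess's method for Riemann–Roch spaces [Hes02].

When only a determinant is wanted, one can go below linear time. For a column $F$ of $r$ series and $k\in\mathbb N^r$ with sum $|k|$, let $\Delta_k(F)$ be the determinant whose rows are the coefficient vectors of
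$$x^jF_i \bmod x^{|k|}\qquad(1\le i\le r,\ 0\le j<k_i),$$
ordered lexicographically by $(i,j)$.

**Theorem 1.3.** *Fix $r,d\ge1$. There is $\varepsilon>0$ for which the following holds. Suppose we are given:*

- *a prime $p$, and $k\in\mathbb N^r$ with $|k_i-k_j|\le d$ and $1\le N=|k|<p$;*
- *a system $qF'=AF$ over $\mathbb F_p$, of size $r$ and degree at most $d$, with $q(0)\ne0$;*
- *the vector $F(0)$, which determines $F$ modulo $x^p$.*

*Then $\Delta_k(F)$ can be computed deterministically in time $N^{1-\varepsilon}(\log p)^{O(1)}$ on a random access machine. The implied constants depend on $r$ and $d$.*

For example, take $F=(1,f)^T$ and $k=(n,n)$. Up to sign, $\Delta_k(F)$ is the Hankel determinant $\det(f_{i+j+1})_{0\le i,j<n}$. The theorem applies when $f$ satisfies a first-order linear equation, homogeneous or not, that is ordinary at $0$.

*Previous work.* For fixed dimensions, the best general bound known to us for the problems of Theorem 1.1 is $O(\mathsf M(N)\log N)$ [BL94, GJV03, ZLS12, JNV20]. See [NST26] for recent refinements. Linear time is known in cases with closed forms. Notably, Bostan, Krick, Szanto and Valdettaro [BKSV20] obtain it for subresultants of $(x-\alpha)^m$ and $(x-\beta)^n$, by identifying them with Jacobi polynomials.

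The link between approximants and differential equations goes back to Laguerre. It was developed by G. Chudnovsky [Chu80] and, for orthogonal polynomials, by Magnus [Mag95]. Passing from one order to the next is a Schlesinger transformation [JM81]. Mano and Tsuda [MT17] work this out for Hermite–Padé approximation of Fuchsian systems, under genericity and nonresonance assumptions. For normal families, the resulting nonlinear recurrences already take constant time per step, and we claim no novelty for that mechanism.

Our contribution is an algorithm that handles every equation (1), together with its complexity bound. It rests on two devices. All three problems are reduced to a kernel computation at an ordinary point. Extra transformations at a second point then prevent the degrees from drifting apart.

The fact that a large degree gap forces an invariant subspace is familiar from Shidlovskii's lemma [Shi89] and from the Riemann–Hilbert problem [AB94]. Theorem 1.3 is a nonlinear counterpart of the baby-step/giant-step method for linear recurrences [CC88]. It combines polynomial degree growth, typical of integrable recurrences [BV99], with the evaluation tables of Kedlaya and Umans [KU11].

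*Outline.* Section 2 illustrates the mechanism. Section 3 solves KerBasis. Section 4 derives the rest of Theorem 1.1 and Corollary 1.2. Section 5 proves Theorem 1.3.

*Basics of complexity and reduced bases.* Except in Section 5, $\mathbb K$ has characteristic zero, and we count field operations and zero tests. We assume that $\mathsf M(n)/n$ is nondecreasing and that $\mathsf M(kn)\le k^2\mathsf M(n)$. Standard fast polynomial arithmetic is taken from [GG13].

The *leading vector* of a row of degree $t$ is its coefficient of $x^t$. A matrix $P$ is *reduced* if its rows have independent leading vectors. Reduced bases are also called minimal bases. They have *predictable degrees*:
$$\deg(gP)=\max_i(\deg g_i+\deg P_i).$$
The matrix $P$ is *$s$-reduced* if $P\operatorname{diag}(x^{s_i})$ is reduced.

Order the monomials $x^j\mathbf e_i$ lexicographically by $(j,i)$. A square matrix is *normalized* if, for each $i$, the largest monomial of row $i$ has the form $x^{t_i}\mathbf e_i$ and has coefficient $1$. Such a matrix is reduced. Row $i$ is *lower* than row $j$ if $(t_i,i)<(t_j,j)$.

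Finally, let $G$ have degree at most $N$ and rank $\rho$, and let $G_{I,J}$ be a nonsingular $\rho\times\rho$ submatrix. For each $i\notin I$, Cramer's rule gives a kernel vector supported on $I\cup\{i\}$, of degree at most $\rho N$, with entry $\det G_{I,J}$ in position $i$. These *Cramer vectors* span the left kernel over $\mathbb K(x)$.

## 2 The case of an exponential

Let $F=(1,e^{x+x^2})^T$, so that $F'=AF$ with $A=\operatorname{diag}(0,1+2x)$. The operator $\vartheta(u)=x(u'+uA)$ satisfies $\vartheta(u)F=x(uF)'$. It therefore preserves the approximants of order $n$. If $P_n$ is a basis of them, then $\vartheta(P_n)=B_nP_n$ for a polynomial matrix $B_n$. The first two bases give
$$P_1=\begin{pmatrix}x&0\\-1&1\end{pmatrix},\qquad B_1=\begin{pmatrix}1&0\\1+2x&x+2x^2\end{pmatrix},$$
$$P_2=\begin{pmatrix}x+1&-1\\-x&x\end{pmatrix},\qquad B_2=\begin{pmatrix}-2x&-3-2x\\x+2x^2&2+3x+2x^2\end{pmatrix}.$$

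To compute $P_3$, the usual algorithm needs the direction of $[x^2]P_2F=(-3/2,1)^T$. This direction is visible in $B_2(0)$, as the eigenvector $(-3,2)^T$ for the eigenvalue $2$. In general, $B_n$ alone determines the next row operation, and hence $B_{n+1}$.

As long as the row degrees stay close, $B_n$ has bounded degree and each update takes constant time. At the end, $P_N$ can be recovered in linear time from the differential equation $\vartheta(P_N)=B_NP_N$ and its value at one point.

Two things can go wrong in general. If the origin is singular, the required eigenvector need not be unique. Also, the row degrees need not stay close. For instance, $(1,x^k,x^N)^T$ has an equation of degree $1$, but for $0<k<N$ its reduced kernel bases have degrees $k$ and $N-k$. The next section avoids both difficulties.

## 3 Kernel bases

Let $G\ne0$ be a polynomial matrix of degree at most $N$ that satisfies (1). Let $\rho$ be its rank and $\mathcal K$ its left kernel.

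### 3.1 Elementary steps

Let $z$ be a product of distinct linear factors, coprime to $q$. Put
$$w=zq,\qquad \delta=d+\deg z,\qquad \beta=m(\delta+1),\qquad \vartheta(u)=z(qu'+uA).$$
Then $\deg\vartheta(u)\le\deg u+\delta$. We maintain a normalized $m\times m$ matrix $P$, with row degrees $t_i$, and a polynomial matrix $B$ such that
$$\vartheta(P)=BP. \tag{2}$$
Initially $P=I$ and $B=zA$. For every row $g$, we have $\vartheta(gP)=(wg'+gB)P$.

At a root $\xi$ of $z$, we call the eigenvalues of $B(\xi)/w'(\xi)$ the *exponents*. They are initially zero.

Let $v$ be a right eigenvector of $B(\xi)$. Its *pivot* $\pi$ is the lowest row with $v_\pi\ne0$. The *step at $\xi$ along $v$* is
$$P_i\leftarrow P_i-\frac{v_i}{v_\pi}P_\pi\quad(i\neq\pi),\qquad\text{followed by}\qquad P_\pi\leftarrow(x-\xi)P_\pi .$$
Write it as $P\leftarrow EP$. It keeps $P$ normalized and increases $t_\pi$ by one. For a row $g$ regular at $\xi$, the row $gE^{-1}$ is regular at $\xi$ exactly when $g(\xi)v=0$. The matrix $E^{-1}$ has no other finite pole.

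**Lemma 3.1.** *After a step, (2) holds with the polynomial matrix $\tilde B=(wE'+EB)E^{-1}$. One copy of the exponent belonging to $v$ increases by one. All other exponents are unchanged.*

*Proof.* Write $E=DL$, where $L$ is the constant elimination matrix and $D$ multiplies row $\pi$ by $x-\xi$. The vector $Lv$ is supported on $\{\pi\}$. Hence the off-diagonal entries in column $\pi$ of $LBL^{-1}$ vanish at $\xi$.

To obtain $\tilde B$, divide these entries by $x-\xi$, multiply the off-diagonal entries of row $\pi$ by $x-\xi$, and add $w/(x-\xi)$ in position $(\pi,\pi)$. The result is polynomial. At $\xi$, both $LBL^{-1}$ and $\tilde B$ are block triangular, with the same block complementary to $\pi$. Their $(\pi,\pi)$ entries differ by $w'(\xi)$. At any other root of $z$, the values of $B$ and $\tilde B$ are conjugate. ∎

The exponents are thus nonnegative integers, and can be tracked without root finding.

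**Lemma 3.2.** *After any sequence of steps, $B(\xi)$ is diagonalizable over $\mathbb K$.*

*Proof.* Let $\mathcal O$ be the local ring of $\mathbb K[x]$ at $\xi$, and put $y=x-\xi$. The operator $\nabla u=u'+uA/q$ preserves $\mathcal O^m$. If $\nu$ steps have been made at $\xi$, then $\Lambda=\mathcal O^mP$ contains $y^\nu\mathcal O^m$.

The operator $y\nabla=(y/w)\vartheta$ preserves $\Lambda$ and $y\Lambda$. It acts on $\Lambda/y\Lambda$ by $B(\xi)/w'(\xi)$. Moreover,
$$\prod_{j=0}^{\nu}(y\nabla-j)=y^{\nu+1}\nabla^{\nu+1}$$
maps $\Lambda$ into $y^{\nu+1}\mathcal O^m\subseteq y\Lambda$. So $B(\xi)/w'(\xi)$ is annihilated by a split squarefree polynomial. ∎

Call $P$ *balanced* if consecutive terms in its sorted list of row degrees differ by at most $\delta+1$. Put $Z_\pi=\{i:t_i<t_\pi\}$. There is a *gap below* $\pi$ if $Z_\pi\neq\emptyset$ and $t_\pi-t_i>\delta$ for all $i\in Z_\pi$.

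**Lemma 3.3.**

1. *If $P$ is balanced, then $\deg B<\beta$.*
2. *If there is a gap below $\pi$, then $B_{ij}=0$ for $i\in Z_\pi$ and $j\notin Z_\pi$.*
3. *A step with no gap below its pivot preserves balance.*

*Proof.* Predictability of degrees in (2) gives $\deg B_{ij}\le t_i-t_j+\delta$. This proves the first two claims. In the third, either $t_\pi$ is minimal, or some row has degree in $[t_\pi-\delta,t_\pi-1]$. In both cases, increasing $t_\pi$ by one creates no consecutive difference above $\delta+1$. ∎

### 3.2 Computing the kernel

Choose distinct points $a,b,c$ at which $q$ does not vanish, and take $z=(x-a)(x-b)$. We shall use the following uniqueness principle.

> **(U)** Suppose a polynomial matrix $H$ satisfies $H'=A_1H+HC_1$, with $A_1$ and $C_1$ regular at $a$. If $H(a)=0$, then $H=0$.

Indeed, otherwise the left-hand side would vanish at $a$ to lower order than the right-hand side.

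The matrix of $k\times k$ minors of $G$ satisfies an equation of the form (1), with $A$ and $C$ replaced by their additive compound matrices. Hence (U) gives $\operatorname{rank}G(a)=\rho$. Also, (1) and (2) imply
$$w\,(PG)'=B\,(PG)+z\,(PG)\,C. \tag{3}$$

Steps at $a$ will move $P$ towards the kernel. Once a kernel row is detected, we save a copy of it. We then keep raising its degree by steps at $b$, so that it does not fall behind the other rows.

**Algorithm 1: KerBasis**

1. Set $P=I$, $B=zA$ and $S=\emptyset$.
2. While $P(a)G(a)\ne0$, make a step at $a$ along a nonzero column of $P(a)G(a)$.
3. While $|S|<m-\rho$, let $\pi$ be the lowest row that is nonzero in $B(a)$, and perform the first applicable action:
   - **(a)** If the lowest row of $P$ has its index in $S$, make a step at $b$ along an eigenvector of $B(b)$ that is nonzero in this row.
   - **(b)** If there is a gap below $\pi$, save $Q_i=P_i$ for each $i\in Z_\pi\setminus S$, and add these indices to $S$.
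   - **(c)** Make a step at $a$ along an eigenvector $v$ of $B(a)$ with nonzero eigenvalue and $v_\pi\ne0$.
4. Return the saved rows $(Q_i)_{i\in S}$.

**Proposition 3.4.** *Algorithm 1 is well defined and returns a reduced basis of $\mathcal K$. Throughout, $P$ is balanced and has degree less than $\rho N+\beta$. There are at most $m(\rho N+\beta)$ steps and at most $m$ executions of (b).*

*Proof.* **The instructions can be executed.** By (3), the nonzero columns of $P(a)G(a)$ are eigenvectors of $B(a)$ with eigenvalue zero. The right kernel of $E(a)$ is $\mathbb Kv$, so each step in line 2 lowers the rank of $P(a)G(a)$ by one. A pivot row vanishes at $a$ afterwards and is not used again in line 2.

After line 2, therefore, all row degrees are $0$ or $1$, and exactly $\rho$ exponents at $a$ are nonzero. From then on $P(a)G(a)=0$ and $B(a)\ne0$. In particular, $\pi$ exists.

By Lemma 3.2, the eigenvectors of $B(b)$ span $\mathbb K^m$, so (a) is possible. The eigenvectors of $B(a)$ with nonzero eigenvalue span its column space. So (c) is possible, and its pivot is $\pi$.

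Neither kind of step has a gap below its pivot, so $P$ stays balanced. In (b), the set $Z_\pi$ contains the lowest row, which is not in $S$. Hence $S$ grows.

**Saved rows lie in the kernel.** Consider (b), and put $Z=Z_\pi$ and $H=P_ZG$. By Lemma 3.3 and (3),
$$wH'=B_{ZZ}H+zHC .$$
The choice of $\pi$ gives $B_{ZZ}(a)=0$. Thus $B_{ZZ}/w$ and $zC/w$ are regular at $a$. Since $H(a)=0$, (U) gives $H=0$.

**No kernel vector is lost.** Let $Q$ be obtained from $P$ by replacing the rows indexed by $S$ with their saved copies. It is normalized. Let $\mathcal O$ be the local ring at $a$. We prove three invariants:

- (i) for $i\in S$, the row $P_i$ is a polynomial combination of saved rows;
- (ii) $\mathcal K\subseteq\mathcal O^mP$;
- (iii) $\mathcal K\subseteq\mathbb K[x]^mQ$.

They hold initially, and (b) preserves them. A step at $b$ is invertible over $\mathcal O$, and its pivot row is a combination of saved rows. It therefore preserves (i), (ii) and the row space of $Q$.

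For a step at $a$ along $v$, we claim that
$$g\in\mathcal O^m\ \text{ and }\ gP\in\mathcal K\quad\Longrightarrow\quad g(a)v=0. \tag{4}$$
In line 2 this is immediate. In (c), put $u=gP$. The row $u_1=qu'+uA$ is in $\mathcal K$, because $u_1G=q(uG)'-uGC=0$. By (ii), $u_1=g_1P$ for some $g_1\in\mathcal O^m$. The identity $\vartheta(u)=zu_1$ now reads $wg'+gB=zg_1$. Hence $g(a)B(a)=0$. As $v$ lies in the column space of $B(a)$, this proves (4).

By (4), the step preserves (ii). Also $v_i=0$ for $i\in S$, by (i) and (4). So (i) is preserved, and $Q$ becomes $EQ$.

For (iii), let $gQ\in\mathcal K$ with $g$ polynomial. Removing the saved rows gives $\sum_{i\notin S}g_iP_i\in\mathcal K$. Then (4) yields $g(a)v=0$, so $gE^{-1}$ is polynomial. Thus $gQ$ lies in the row space of $EQ$.

**Termination.** While $|S|<m-\rho$, some Cramer vector is outside the span of the saved rows. By (iii) it is a polynomial combination of rows of $Q$, involving some row $i\notin S$. Predictability gives $t_i\le\rho N$, and balance gives $t_j<\rho N+\beta$ for all $j$. The number of steps equals $\sum_jt_j$, which proves the bounds.

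At the end, the $m-\rho$ saved rows span $\mathcal K$ over $\mathbb K(x)$. Since $Q$ is nonsingular, (iii) shows that they generate $\mathcal K$ over $\mathbb K[x]$. They are reduced because they are rows of $Q$. ∎

### 3.3 Recovering the coefficients

The matrix $P$ is too large to update explicitly. We store only $B$, the value $P(c)$, the row degrees and the exponents. When (b) needs rows of $P$, we recover them from (2). The next lemma does this, using the treatment of singular indices from [BNY23, §3.3].

**Lemma 3.5.** *Let $y\in\mathbb K[x]^{\mu}$ have degree at most $D$ and satisfy $wy'=\Gamma y$. Suppose $w$ and $\Gamma$ are polynomial of degree at most $\beta$, with $\beta\ge1$ and $w(c)\ne0$. From these data and $y(c)$, one can compute $y$ in $\mu^{O(1)}(D+\beta)\mathsf h(\beta)$ operations.*

*Proof.* The product of a known polynomial of degree $\beta$ with a series whose coefficients arrive one at a time costs $O((D+\beta)\mathsf h(\beta))$ up to order $D$. To see this, apply online multiplication [Hoe02] to successive blocks of $\beta$ coefficients.

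Since $w(c)\neq0$, the translated system determines each coefficient of $\hat y(x)=y(x+c)$ from the earlier ones. Online multiplication therefore computes $\hat y$ within the bound.

Now let $f=y_i$ and $\theta=x\,d/dx$. Define rows by
$$\ell_0=\mathbf e_i,\qquad \ell_{j+1}=x\,(w\ell_j'-jw'\ell_j+\ell_j\Gamma).$$
Then $w^j\theta^jf=\ell_jy$ and $\deg\ell_j\le j(\beta+1)$. Fraction-free elimination finds a dependence among $\ell_0,\dots,\ell_\mu$ in $\mu^{O(1)}\mathsf M(\beta)$ operations. After removing a common power of $x$, we obtain
$$\sum_{j=0}^\mu \varphi_j(x)\,\theta^jf=0,\qquad \deg \varphi_j\le\mu^{O(1)}\beta,$$
where the polynomial $\psi(k)=\sum_j\varphi_j(0)k^j$ is nonzero. Thus
$$\psi(k)f_k=-[x^k]\sum_j\bigl(\varphi_j-\varphi_j(0)\bigr)\theta^jf .$$
The right-hand side involves only earlier coefficients, so online multiplication applies again. For the at most $\mu$ indices with $\psi(k)=0$, we use instead
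$$f_k=\sum_{j=k}^D\binom jk(-c)^{j-k}\hat f_j,$$
at a cost of $O(D)$ each. ∎

Equation (2) reads $wP'=BP-zPA$. It is a system of this kind with $\mu=m^2$. In particular, the entries of the computed kernel basis satisfy differential equations of order at most $m^2$ and degree $m^{O(1)}d$, whatever $N$ is.

### 3.4 Cost of the steps

For fixed $r$ and $d$, each step takes constant time, so the $O(N)$ bound for KerBasis is already proved. To get the stated dependence on $d$, we group the steps as in the half-gcd algorithm.

**Lemma 3.6.** *Suppose we know $B$ and $w$ modulo $z^L$, together with $w'(a)$, $w'(b)$, the row degrees, the exponents and $S$. Then we can determine the next $L$ steps of line 3, stopping early if (b) is reached, in $m^{O(1)}\mathsf M(L)\log(2L)$ operations. If $j$ steps are made, we also obtain their product $U$ and the polynomial matrix $V=z^jU^{-1}$.*

*Proof.* The choice of one step uses $B$ only through $B(a)$ and $B(b)$. It costs $m^{O(1)}$, since the eigenvalues are known. The matrix $zE^{-1}$ is polynomial of degree at most $2$. This settles $L=1$.

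For $L>1$, make a recursive call for $j=\lceil L/2\rceil$ steps, obtaining $U_1$ and $V_1$. If it stops early, return its result. Otherwise the new matrix is
$$z^{-j}\,(wU_1'+U_1B)\,V_1, \tag{5}$$
which we know modulo $z^{L-j}$. Make a second call for $L-j$ steps and multiply the results. All degrees are $O(L)$, so the work outside the two calls is $m^{O(1)}\mathsf M(L)$. ∎

*Proof of Theorem 1.1 for KerBasis.* Find $a,b,c$ by evaluating $q$ at $d+3$ points, and compute $G(a)$. Execute line 2 directly.

For line 3, apply Lemma 3.6 repeatedly with $L=d$. After each batch, update $B$ exactly by formula (5), and replace $P(c)$ by $U(c)P(c)$. By Proposition 3.4 there are $r^{O(1)}(N/d+1)$ batches. Since $\deg B<m(d+3)$, each costs $r^{O(1)}d\,\mathsf h(d)$.

Lemma 3.5 is called at most $m$ times, with $D=\rho N+\beta$. The total is $r^{O(1)}(N+d)\mathsf h(d)$. ∎

## 4 Impact on approximants and matrix powers

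Reductions of the other two problems to kernels are classical; see for instance [BLV06]. We need versions that keep the equation small.

### 4.1 Computing approximant bases

Let $\bar G=G\bmod x^N$. By (1),
$$x\,(q\bar G'-A\bar G-\bar GC)=x^NW$$
for a polynomial matrix $W$ of degree at most $d$. It is computed from the last $d+1$ coefficients of $\bar G$. The stacked matrix $\hat G=\binom{\bar G}{x^NI_n}$ satisfies
$$xq\,\hat G'=\begin{pmatrix}xA&W\\0&NqI_n-xC\end{pmatrix}\hat G+\hat G\,(xC).$$
Its kernel consists of the rows $(u,-u\bar G/x^N)$, where $u$ is an approximant. The second block has smaller degree than the first. So the first block of a reduced kernel basis is a reduced approximant basis. No assumption on the equation at $0$ has been used.

For a shift $s$, put $X=\operatorname{diag}(x^{s_i})$ and $G_1=(\bar G\ \ x^NI_m)$. Then
$$xq\,G_1'=xA\,G_1+G_1\begin{pmatrix}xC&0\\W&NqI_m-xA\end{pmatrix}.$$
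The polynomial matrix $G_2=x^NX^{-1}G_1$ satisfies the same equation, with the left coefficient $xA$ replaced by
$$xX^{-1}AX+q\operatorname{diag}(N-s_i).$$
By the hypothesis on $s$, multiplying through by $x^d$ gives an equation of degree $3d+1$.

The approximants of order $2N$ for $G_2$ are exactly the rows $uX$ with $u$ polynomial and $uG\equiv0\bmod x^N$. Indeed, the second block of $G_2$ imposes divisibility by $X$, and the first imposes the congruence. We compute a reduced basis by the unshifted case and multiply it by $X^{-1}$. This solves AppBasis.

### 4.2 Computing reduced forms

Let $G\ne0$ be polynomial of degree at most $N$, with rank $\rho$ and kernel $\mathcal K$. Every nonzero $g$ in its row space can be written
$$g=u_0G\qquad\text{with}\qquad \deg u_0\le\deg g+2rN. \tag{6}$$
To see this, start from any polynomial preimage. Subtract multiples of the Cramer vectors to make its entries outside $I$ of degree less than $\rho N$. Cramer's rule for $G_{I,J}$ then bounds the degrees of the other entries by $\max(\deg g,(\rho+1)N)+(\rho-1)N$.

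Put $k=2rN+1$. The matrix $\hat G=\binom{x^kG}{-I_n}$ satisfies
$$xq\,\hat G'=\begin{pmatrix}xA+kqI_m&0\\0&-xC\end{pmatrix}\hat G+\hat G\,(xC).$$
Compute a reduced basis of its kernel. It has the form $(U\ \ x^kUG)$ with $U$ unimodular. We check that the nonzero rows of $UG$ are reduced.

Rows with a nonzero second block have degree at least $k$. By predictability, the Cramer vectors are combinations of the other rows. Those rows therefore form a basis of $\mathcal K\times\{0\}$. Let $\mathcal V$ be the span of their leading vectors. It contains the leading vector of every nonzero element of $\mathcal K\times\{0\}$.

Take a basis row $(u,x^kg)$ with $g\ne0$, and choose $u_0$ as in (6). Then $u-u_0\in\mathcal K$ and $\deg u_0<\deg(x^kg)$. If $\deg u>\deg(x^kg)$, the leading vector of the row lies in $\mathcal V$, contradicting reducedness. Otherwise it is congruent modulo $\mathcal V$ to the leading vector of $(0,g)$. The leading vectors of the rows $g$ are therefore independent. This completes the proof of Theorem 1.1. ∎

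**Remark 4.1.** The proof uses the characteristic only in choosing $a,b,c$, in (U), and in handling the integer exponents and coefficient indices. All the integers concerned are bounded by $r^{O(1)}(N+d)$. Theorem 1.1 thus also holds when the characteristic exceeds a bound of this form.

**Remark 4.2.** Every polynomial matrix $G\ne0$ of degree $N$ has an equation of degree $2rN$. Pad $G_{I,J}^{-1}$ with zeros to get a matrix $Y$ with $GYG=G$. Then $G'=(GY)'G+G(YG')$, and it suffices to multiply by $(\det G_{I,J})^2$.

### 4.3 Powers and other applications

The scalar equations of [BNY23] concern individual entries of $M^N$. We need one equation for the whole matrix.

**Lemma 4.3.** *Let $M\in\mathbb K[x]^{r\times r}$ have degree at most $d$. For every $N$, the matrix $M^N$ has an equation of degree $2r^2d$. Given $N$ as an element of $\mathbb K$, this equation can be computed in $r^{O(1)}\mathsf M(d)$ operations.*

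*Proof.* Consider the linear system
$$M'=\Omega M-M\Omega+HM,\qquad HM=MH \tag{7}$$
in unknown matrices $\Omega$ and $H$. Over $\overline{\mathbb K(x)}$, write $M=TJT^{-1}$ with $J$ in Jordan form. Define a block diagonal matrix $H_0$ as follows. On a Jordan block $J_\lambda$, it equals $\lambda'J_\lambda^{-1}$ if $\lambda\ne0$, and zero otherwise. Then $J'=H_0J=JH_0$, so $\Omega=T'T^{-1}$ and $H=TH_0T^{-1}$ solve (7).

The system is defined over $\mathbb K(x)$, so it also has a solution there. It has $2r^2$ unknowns and coefficients of degree at most $d$. Fraction-free elimination gives a solution whose numerators and common denominator have degree at most $2r^2d$. Finally, telescoping gives
$$(M^N)'=\sum_{i=0}^{N-1}M^iM'M^{N-1-i}=(\Omega+NH)M^N-M^N\Omega. \qquad ∎$$

*Proof of Corollary 1.2.* For (1), take the equation from Lemma 4.3 and an ordinary point $c$. Compute $M(c)^N$ by binary powering, expand $M^N$ by Lemma 3.5, and apply RowBasis. The total cost is $r^{O(1)}N\,\mathsf M(d)\log(2d)$.

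For (2), the column $(f_i^{n_i})_i$ satisfies (1) with $q=\prod_if_i$, a diagonal $A$, and $C=0$. Expand it in the same way and apply KerBasis.

In (3), the $\mathbb K(x)$-span of the given series is closed under differentiation. This provides a fixed equation, and AppBasis applies.

For (4), let $\omega$ be the column of the basis $1,y,y^2,\dots$ of the function field over $\mathbb K(x)$. Write
$$\omega'=\Omega\omega,\qquad \alpha_i\omega=M_i\omega,\qquad (\alpha_i'/\alpha_i)\,\omega=H_i\omega .$$
The matrices $M_i$ are polynomial. Differentiating $\alpha_i^N\omega=M_i^N\omega$ gives
$$(M_i^N)'=(\Omega+NH_i)M_i^N-M_i^N\Omega .$$
The right coefficient is the same for every $i$. So the matrix obtained by stacking the $M_i^N$ has an equation of bounded degree. Its row space is the ideal, and we conclude as in (1). ∎

## 5 Determinants in sublinear time

We now prove Theorem 1.3, with $r$ and $d$ constant. We may assume $q(0)=1$. We may also assume $F(0)\neq0$, since otherwise the determinant is zero.

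### 5.1 A state of bounded size

Take $z=x$, and order the monomials $x^j\mathbf e_i$ by $(j-k_i,i)$. Normalization, pivots and balance now refer to this order and to the shifted degrees $t_i-k_i$. Lemmas 3.1 and 3.3 do not use the characteristic. They hold here with $\delta=2d+1$ and $\beta=r(\delta+1)$.

For $0\le n\le N$, let $\Lambda_n$ be the module of approximants of order $n$. It has codimension $n$, because $F(0)\ne0$. It is stable under $\vartheta$, because $\vartheta(u)F\equiv xq(uF)'\bmod x^p$.

Let $P$ be a normalized basis of $\Lambda_n$, with largest monomials $x^{t_i}\mathbf e_i$. The vector $t=t(n)$ depends only on $n$, and $|t|=n$. Define $B$ by (2), and put $R=PF/x^n$. Then $xqR'\equiv(B-nq)R\bmod x^{p-n}$. Writing $B^{(i)}$ and $R^{(j)}$ for coefficients, we get
$$\bigl((n+j)I-B(0)\bigr)R^{(j)}=\sum_{i=1}^{j}\bigl(B^{(i)}-(n+j-i)q_iI\bigr)R^{(j-i)} \tag{8}$$
for $0\le j\le N-n$.

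Thus $R(0)$ is an eigenvector of $B(0)$ with eigenvalue $n$. The step along it produces a basis of $\Lambda_{n+1}$. By Lemma 3.1 and induction, the eigenvalues of $B(0)$ are $n,0,\dots,0$. They do not depend on the choice of $P$. Since $N<p$, the matrix on the left of (8) is invertible for $j\ge1$.

**Lemma 5.1.** *We have $\Delta_k(F)\ne0$ if and only if $t(N)=k$. In that case the normalized bases of all $\Lambda_n$, $n\le N$, are balanced.*

*Proof.* The monomials $x^j\mathbf e_i$ with $j<k_i$ are the $N$ smallest ones. The determinant is nonzero exactly when $\Lambda_N$ contains no nonzero combination of them. This means $t_i(N)\ge k_i$ for all $i$, which is equivalent to $t(N)=k$.

Assume this holds, so that $t(n)\le k$ componentwise for all $n\le N$. The initial basis $I$ is balanced. Suppose some step has a gap below its pivot $\pi$, and put $Z=Z_\pi$. Then $R_Z(0)=0$. By Lemma 3.3, (8) restricts to the rows in $Z$, and forces $R_Z\equiv0\bmod x^{N-n}$.

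These rows of $P$ therefore lie in $\Lambda_N$. But they satisfy $t_i-k_i<t_\pi-k_\pi\le0$, a contradiction. Hence every step preserves balance. ∎

**Lemma 5.2.** *Let $n+L\le N$, and put $t=t(n)$ and $\tau=t(n+L)-t$. Then*
$$\Delta_{t+\tau}(F)=(-1)^{\sum_{i<l}\tau_it_l}\,\Delta_t(F)\,\Delta_\tau(R).$$

*Proof.* The monomials $x^j\mathbf e_i$ with $j<t_i+\tau_i$ form a basis modulo $\Lambda_{n+L}$. Every other monomial reduces to a combination of smaller ones from this basis. So replacing $x^{t_i+j}\mathbf e_i$ by $x^jP_i$, for $0\le j<\tau_i$, is a unitriangular change of basis.

In the determinant, the corresponding rows become $x^{n+j}R_i$. Moving them to the bottom produces the stated sign and a block triangular matrix. Its diagonal blocks have determinants $\Delta_t(F)$ and $\Delta_\tau(R)$. ∎

We call $(n,t,B,R(0),\Delta_t(F))$ the *state*. While $P$ is balanced, it consists of $O(1)$ numbers. The initial state is $(0,0,xA,F(0),1)$.

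### 5.2 Giant steps

**Lemma 5.3.** *For $L\le N$, one can construct, in $L^{O(1)}$ field operations, a family of $O(1)$ polynomials of degree $O(L^2)$ in $O(1)$ variables with the following property. From their values at a balanced state of order $n\le N-L$, with $O(1)$ further operations, one either obtains a balanced state of order $n+L$ or concludes that $\Delta_k(F)=0$.*

*Proof.* Call $\tau\in\mathbb N^r$ a *candidate* if $|\tau|=L$ and the list $t+\tau-k$ is balanced. The entries of a candidate differ by at most $2\beta$. So only $O(1)$ vectors occur as candidates over all balanced states.

If $\Delta_\tau(R)\ne0$, there is a unique matrix $U$ with $UR\equiv0\bmod x^L$ whose $i$th row is $x^{\tau_i}\mathbf e_i$ plus a combination of the $x^j\mathbf e_l$ with $j<\tau_l$. *Accept* $\tau$ if $U$ is normalized for the order given by $(j+t_l-k_l,l)$. By balance, this test involves only $O(1)$ coefficients of $U$.

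If $\tau$ is accepted, then $\det U$ is monic of degree $L$. The approximants of order $L$ for $R$ have codimension $L$. So $U$ is a basis of them, $\det U=x^L$, and $UP$ is a normalized basis of $\Lambda_{n+L}$.

Conversely, suppose $t(n+L)-t(n)$ is a candidate. Reduce the nonleading terms of a normalized basis of these approximants modulo that basis. The result has the form prescribed for $U$, so the candidate is accepted. If no candidate is accepted, Lemma 5.1 therefore gives $\Delta_k(F)=0$.

For an accepted $\tau$, the new state is given by Lemma 5.2 and
$$\tilde B=x^{-L}(xqU'+UB)\operatorname{adj}(U),\qquad \tilde R(0)=[x^L]\,UR. \tag{9}$$

It remains to express these quantities as rational functions. Treat $n$, the entries of $R(0)$ and the coefficients of $B$ of degree below $\beta$ as indeterminates. Put
$$\gamma=\prod_{j=1}^L\det\bigl((n+j)I-B(0)\bigr).$$
It is nonzero at every state under consideration. By (8), the vectors $\gamma R^{(j)}$ for $j\le L$ are polynomial of degree $O(L)$. Hence $\Delta_\tau(\gamma R)=\gamma^L\Delta_\tau(R)$ is polynomial of degree $O(L^2)$.

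By Cramer's rule, each coefficient of $U$ is a polynomial of degree $O(L^2)$ divided by $\Delta_\tau(\gamma R)$. The acceptance test and (9) thus require only $O(1)$ rational functions of degree $O(L^2)$. Their denominators are products of powers of $\gamma$ and $\Delta_\tau(\gamma R)$.

The number of variables is bounded. So dense polynomial arithmetic and division-free determinants [Ber84] construct all numerators and denominators in $L^{O(1)}$ operations. ∎

Each giant step depends on the previous one, so multipoint evaluation does not apply. We use instead a simple form of the data structure of Kedlaya and Umans [KU11].

**Lemma 5.4.** *Let $f$ be a polynomial over $\mathbb F_p$ of degree $O(L^2)$ in $O(1)$ variables. After preprocessing in time $(L\log p)^{O(1)}$, it can be evaluated at any point with coordinates in $\mathbb F_p$ in time $L^{1/2}(\log p)^{O(1)}$.*

*Proof.* Choose an integer $b=O(L^{1/5})$, with $b\ge2$ and $b^{10}>\deg f$. Write all exponents in base $b$, and introduce a new variable for each power $y_i^{b^j}$ with $0\le j<10$. This gives a polynomial $\tilde f$ in $O(1)$ variables, of degree less than $b$ in each.

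Lift its coefficients and arguments to $\{0,\dots,p-1\}$. Its integer values then have $O(b\log p)$ bits. By Chebyshev's bound, they are determined by their residues modulo the primes $\ell\le X$, for some $X=O(b\log p)$.

For each such $\ell$, tabulate $\tilde f$ at all points over $\mathbb F_\ell$. This takes time $X^{O(1)}$. To evaluate $f$, compute the powers $y_i^{b^j}$ in $\mathbb F_p$, lift them, and look up one value for each $\ell$. Then apply Chinese remaindering and reduce modulo $p$. Classical integer arithmetic does this in time $X^2(\log X)^{O(1)}+(\log p)^{O(1)}$, which is within the bound. ∎

*Proof of Theorem 1.3.* Construct the polynomials of Lemma 5.3 and their tables. Make $\lfloor N/L\rfloor$ giant steps, followed by fewer than $L$ steps of length one. Return zero if some step reports zero or if the final vector $t$ differs from $k$. Otherwise return the stored determinant. This is correct by Lemmas 5.1–5.3.

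For some constant $\eta\ge1$ depending on $r$ and $d$, the time is
$$\bigl(L^\eta+N/L^{1/2}\bigr)(\log p)^{O(1)}.$$
Taking $L=\lfloor N^{1/(2\eta)}\rfloor$ proves the theorem with $\varepsilon=1/(4\eta)$. ∎

## 6 Perspectives

*Dependence on the dimension.* We have not optimized the exponent of $r$, analyzed bit complexity over $\mathbb Q$, or implemented the algorithms. The tables in Section 5 make $\varepsilon$ very small. Can it be made independent of $r$ and $d$?

*Arbitrary shifts and other vectors.* Theorem 1.1 needs an equation for the whole input. It does not give linear-time Padé approximation of $(1,f)$ for every D-finite series $f$. Nor does it cover every shift. Already for $(\cos x,\sin x)$, an extreme shift amounts to computing $N$ coefficients of $\tan x$, for which we know no linear-time method.

*Normal forms.* Our bases are reduced, but need not be in Popov form. When their row degrees are far apart, the final normalization involves a long division. We do not know whether it can be done in linear time.

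*Small characteristic.* Every matrix over $\mathbb K[x^p]$ satisfies $G'=0$ in characteristic $p$. Extending Theorem 1.1 unchanged to a fixed $p$ would therefore solve the general problems in linear time. It remains reasonable to ask for such an extension for the matrices $M^N$.
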